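# Multi-step stochastic MPC beyond bounded disturbances: Closed-loop guarantees and the price of conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-step stochastic model predictive control (MPC) treats the last $M$ disturbances stochastically and needs worst-case bounds for all older ones. We give a scheme for linear systems with i.i.d. disturbances of finite variance that is recursively feasible and satisfies the chance constraints conditioned on the history $M$ steps earlier. For bounded disturbances, it keeps the guarantees of multi-step MPC and admits every input sequence that multi-step MPC admits. For unbounded disturbances, it applies for all large $M$ if the disturbances are null-controllable, all constraints are probabilistic, and the tube feedback meets them with a margin. When this feedback is the linear quadratic regulator (LQR), we determine how fast the average cost approaches the LQR cost as $M$ grows. The decay is doubly exponential for Gaussian noise. For power-law tails and observable constraints, it is exponential with a rate set by the tail index. In both cases, no causal policy has a better rate and affine policies have a worse one.

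## I. Introduction

Model predictive control (MPC) handles constraints by solving a planning problem at every sampling instant. Stochastic MPC (SMPC) asks that the constraints hold with a prescribed probability. The strength of this requirement depends on what the probability is conditioned on. A guarantee given the initial state says little about recovery from a rare, large disturbance. A guarantee given the state $M$ steps earlier says that the prescribed risk level is restored within $M$ steps, whatever has happened before.

*Bounded disturbances:* Robust-stochastic MPC [2, Ch. 8] and its refinement [3] condition on the previous state and obtain recursive feasibility from worst-case bounds. Köhler, Geuss and Zeilinger [1] introduced multi-step SMPC (MS-SMPC), which treats $M$ disturbances stochastically and the older ones robustly. Their main result [1, Thm. 3] gives recursive feasibility, chance constraint satisfaction, and an average cost no larger than that of a linear tube feedback. The robust part of the tightening grows with the support, which can rule out the linear quadratic regulator (LQR) as tube feedback. For Gaussian noise, it is infinite unless the constrained outputs have a deadbeat response. The effect of $M$ on the cost is studied in [1] by simulation.

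*Unbounded disturbances:* Indirect feedback SMPC (IF-SMPC) [4], interpolated initial states [5] and reconditioning [6], [7] give guarantees conditioned on the initial state. Under this weaker requirement, IF-SMPC attains the LQR cost if the LQR is admissible, see [8] for a recent account. The guarantees in [9], [10] are conditioned on the last state at which the prediction was reset, whose age has no a priori bound. The scheme in [11] conditions on the measured state but relaxes the constraints. Apart from choosing a deadbeat tube feedback, we know of no earlier SMPC design that gives a fixed lag for the original constraints under unbounded noise. We also know of no lower bound on the cost of such a guarantee.

*Contribution:* We strengthen [1, Thm. 3] in three steps.

1. We propose a *sliding-window* SMPC with closed-loop guarantees at lag $M$ (Theorem 3). In the setting of [1], including hard input constraints, it has the same cost bound as MS-SMPC and a feasible set at least as large (Proposition 2).
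2. We remove the bounded support for all large $M$, provided that the disturbances are null-controllable and the tube feedback meets purely probabilistic constraints with a margin (Theorem 4). The cost bound gains at most an exponentially small term. In general, null-controllability cannot be dropped and hard input bounds cannot be kept (Proposition 1).
3. If the tube feedback is also the LQR, the excess cost has the optimal rate in $M$ among all causal policies. We prove this for Gaussian noise and, under an observability condition, for power-law tails (Theorem 5).

Several ingredients are known. The mixed stochastic and robust tightening is from [1], and inheriting bounds from earlier time steps is the idea of [4]. Capping the tightening by its robust value is in the spirit of [1, Rem. 3] and [6]. Correcting a candidate solution by an offline disturbance response, possibly a deadbeat one, is standard in robust MPC [12] and in SMPC with bounded disturbances [13]. The usual analysis charges this correction at every step. The main new points are that the closed loop pays for it only on rare events, and that no policy can pay substantially less.

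*Outline:* Sections II and III contain the setup and preliminaries. Section IV derives limitations that hold for all policies. Section V presents the scheme, Section VI an example, and Section VII concludes. The proofs are in the appendix.

*Notation:* Inequalities, maxima, minima and suprema of vectors are taken row by row, and an index $j$ selects a row. We write $\mathbf 1$ for the vector of ones, $1_{\mathcal A}$ for an indicator, $\dagger$ for the pseudoinverse, and $\|x\|_Q^2=x^\top Qx$. Empty sums are zero. The letters $C,\kappa$ denote positive constants that may change from line to line and do not depend on the lag, the horizon or the time. Unless stated otherwise, asymptotic notation refers to $M\to\infty$.

## II. Problem setup

The plant is
$$x(k+1)=Ax(k)+Bu(k)+Dw(k),\tag{1}$$
with measured state $x(k)\in\mathbb R^n$ and given $x(0)$. The disturbances are i.i.d. with zero mean, finite covariance $\Sigma_{\rm w}$ and support $\mathcal W$, which may be unbounded. Without loss of generality, $D$ has full column rank, so $w(k)$ is known at time $k+1$.

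The output $y(k)=Fx(k)+Gu(k)\in\mathbb R^r$ is subject to
$$\Pr[y_j(k)\le1]\ge p_j,\qquad j=1,\dots,r,\quad k\ge0,\tag{2}$$
where $p_j\in(0,1]$. Rows with $p_j=1$ are hard constraints. The stage cost $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2+q_{\rm x}^\top x+q_{\rm u}^\top u$ is convex and, as in [1], bounded below. The average cost is
$$\ell_{\rm avg}=\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\mathbb E\,\ell(x(k),u(k)).$$

Let $\mathcal F_k$ be generated by $w(0),\dots,w(k-1)$ and, for randomized policies, an independent random seed. Put $\mathcal F_k=\mathcal F_0$ for $k<0$. A policy is *causal* if $u(k)$ is $\mathcal F_k$-measurable. It is *affine* if $u(k)$ is an affine function of the past disturbances with deterministic, possibly time-varying coefficients.

For a lag $M\ge1$, we aim at the stronger requirement
$$\Pr[y_j(k)\le1\mid\mathcal F_{k-M}]\ge p_j\quad\text{a.s., for all }j\text{ and }k\ge0.\tag{3}$$
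It implies (2) and also
$$\Pr[y_j(k)\le1\mid x(k-M)]\ge p_j\quad\text{a.s., for all }j\text{ and }k\ge M.\tag{4}$$
Our scheme satisfies (3), while our limitations for general causal policies assume only (4).

## III. Preliminaries - multi-step SMPC

Write $u(k)=Kx(k)+c(k)$, where $\Phi=A+BK$ is Schur stable. Fix $\rho\in(0,1)$ with $\|\Phi^l\|\le C\rho^l$ for all $l$. Then $x=s+e$ with
$$s(k+1)=\Phi s(k)+Bc(k),\qquad e(k+1)=\Phi e(k)+Dw(k),\tag{5}$$
$s(0)=x(0)$ and $e(0)=0$. Put $\tilde F=F+GK$ and $H_l^0=\tilde F\Phi^lD$.

The *quantile* of a random vector $X\in\mathbb R^r$ has as row $j$ the smallest $\gamma$ with $\Pr[X_j\le\gamma]\ge p_j$, or $\infty$ if there is none. Let $\gamma_i$ be the quantile of $\tilde Fe(i)$. We denote independent copies of the disturbance by $w_0,w_1,\dots$.

A *plan* at time $k$ is a sequence $c_{\cdot|k}$ with $c_{i|k}=0$ for $i\ge N$. Its mean prediction is given by $\bar x_{0|k}=x(k)$ and $\bar x_{i+1|k}=\Phi\bar x_{i|k}+Bc_{i|k}$. Its cost is
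$$\mathcal J(x(k),c_{\cdot|k})=\sum_{i\ge0}\ell(\bar x_{i|k},K\bar x_{i|k}+c_{i|k}).\tag{6}$$
The terms with $i\ge N$ add up to the usual terminal cost, whose quadratic part solves $P=\Phi^\top P\Phi+Q+K^\top RK$. The feedback $u=Kx$ has average cost $\ell_0=\operatorname{tr}(D^\top PD\Sigma_{\rm w})$.

For compact $\mathcal W$, MS-SMPC uses the constants
$$\tilde\beta_i=\gamma_i\quad(i\le M),\qquad\tilde\beta_{i+1}=\tilde\beta_i+\max_{w\in\mathcal W}H_i^0w\quad(i\ge M).\tag{7}$$
Let $s^h_{i|k}$ be the disturbance-free prediction for time $k+i$ that starts at $x(k-h)$ and uses the applied and planned values of $c$. With the terminal sets written out, the constraints of MS-SMPC imply, for every $i\ge0$,
$$\tilde Fs^h_{i|k}+Gc_{i|k}\le\mathbf 1-\tilde\beta_{i+h}.\tag{8}$$
Here $h$ is either $\operatorname{mod}(k,M)$ or $M+\operatorname{mod}(k,M)$, depending on $i$ and $k$. We only use that $0\le h\le k$ and $i+h\ge\min\{k+i,M\}$.

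**Theorem 1** ([1, Thm. 3]). *Let $\mathcal W$ be compact. If MS-SMPC is feasible at $k=0$, then it remains feasible, satisfies (2), and has $\ell_{\rm avg}\le\ell_0$.*

We do not use this theorem. Our target is the following.

**Definition 1.** A scheme has the *closed-loop properties with lag $M$ and cost level $\bar\ell$* if feasibility at $k=0$ implies:

1. feasibility at all times, for every disturbance sequence in $\mathcal W$;
2. the conditional chance constraints (3);
3. $\ell_{\rm avg}\le\bar\ell$.

The following assumptions are used only where stated.

**Assumption 1** (Null-controllable disturbances). $\operatorname{im}(A^nD)\subseteq\mathcal R:=\operatorname{im}[B,AB,\dots,A^{n-1}B]$.

**Assumption 2** (Margin). There is $\delta_0>0$ with $\Pr[\tilde F_je(k)\le1-\delta_0]\ge p_j+\delta_0$ for all $j$ and $k$. In particular, all $p_j<1$.

**Assumption 3** (LQR). We have $q_{\rm x}=0$, $q_{\rm u}=0$ and $R\succ0$, the pair $(A,Q)$ is detectable, and $K$ is the LQR gain.

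Assumption 1 holds if $(A,B)$ is controllable. Assumption 2 is a strict version of the design condition $\sup_i\gamma_i\le\mathbf 1$ of IF-SMPC.

## IV. Analysis of conditional chance constraints

### A. Structural limitations

We call the noise *fully unbounded* if $\eta^\top w$ is unbounded above for every $\eta\ne0$. A *state row* is a row with $G_j=0$.

**Proposition 1.** *Let the noise be fully unbounded, and let some causal policy satisfy (4).*

*(a) Suppose that the state rows define a bounded set and that their risks $1-p_j$ sum to less than one. Then $\operatorname{im}(A^MD)\subseteq\operatorname{im}[B,\dots,A^{M-1}B]$, and Assumption 1 holds.*

*(b) If the inputs stay in a bounded set, then $F_jA^MD=0$ for every state row.*

Except in the degenerate case of (b), input bounds must therefore be probabilistic under such noise.

### B. Performance limitations

Under $u=Kx$, the stationary contribution of all but the last $M$ disturbances to $y$ is
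$$Y_M=\sum_{l\ge M}H_l^0w_l,\qquad\sigma_{M,j}^2=\operatorname{Var}(Y_{M,j}).\tag{9}$$
Let $\gamma_\infty$ be the quantile of $Y_0$, and let $m=\mathbf 1-\gamma_\infty$ be the stationary margin.

**Theorem 2.** *Let Assumption 3 hold.*

*(a) Fix a row with $p_j<1$ and a number $\delta>0$. There is $\kappa>0$ such that, for all large $M$, every causal policy satisfying (4) has*
$$\ell_{\rm avg}-\ell_0\ge\kappa\Pr[Y_{M,j}>m_j+\delta].$$

*(b) If the noise is fully unbounded, there is $\kappa>0$ such that, for all $M$, every affine policy satisfying (3) has $\ell_{\rm avg}-\ell_0\ge\kappa\max_j\sigma_{M,j}^2$.*

By (a), the cost level $\ell_0$ of Theorem 1 is in general unattainable for the LQR under unbounded noise. An affine policy pays the variance of the old disturbances. The bound for general policies is only the probability that these disturbances exhaust the margin. The next section attains the rate of this smaller bound.

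## V. Proposed framework - sliding-window SMPC

### A. Conceptual idea

We make three changes to MS-SMPC. First, each predicted time has its own window of $M$ disturbances, and older disturbances enter through the measured state. Second, the candidate solution may cancel a disturbance before it leaves the window, so that no worst-case bound is needed. Third, the tightening covers both the cancelled and the uncancelled response. The optimizer can then skip the cancellation whenever the constraints do not require it.

### B. Algorithm and closed-loop properties

Choose matrices $L_0,\dots,L_{N-1}$ offline and put $L_l=0$ for $l\ge N$. They define the corrected response
$$\Psi_0=D,\qquad\Psi_{l+1}=\Phi\Psi_l+BL_l,\qquad H_l=\tilde F\Psi_l+GL_l,\tag{10}$$
whose average cost is
$$\ell_L=\sum_{l\ge0}\mathbb E\left[\|\Psi_lw\|_Q^2+\|(K\Psi_l+L_l)w\|_R^2\right].$$
For $L=0$, this equals $\ell_0$. Define
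$$a_l=\sup_{w\in\mathcal W}H_lw\in[0,\infty]^r,\qquad\zeta_l(w)=\max\{H_lw,H_l^0w\},$$
and the offline constants
$$\hat\beta_i=\text{quantile of }\sum_{l<i}\zeta_l(w_l)\quad(i\le M),\qquad\hat\beta_{i+1}=\hat\beta_i+a_i\quad(i\ge M).\tag{11}$$
With $\mu=\mu(i,k)=\max\{i,\min\{k+i,M\}\}$, the tightening at time $k$ is
$$\tau_{i|k}=\min\Big\{\hat\beta_\mu-\sum_{l=i}^{\mu-1}\zeta_l(w(k+i-1-l)),\ \sum_{l<i}a_l\Big\}.\tag{12}$$
It uses at most the last $M$ disturbances, and it does not depend on $k$ for $i\ge M$. At time $k$, we solve
$$\min_{c_{\cdot|k}}\ \mathcal J(x(k),c_{\cdot|k})\quad\text{s.t.}\quad\tilde F\bar x_{i|k}+Gc_{i|k}\le\mathbf 1-\tau_{i|k},\quad i\ge0,\tag{13}$$
and apply $c(k)=c^\star_{0|k}$. We assume that a minimizer exists whenever (13) is feasible and that it is selected measurably. This is automatic for $R\succ0$.

For $N\ge M$, the constraints with $i\ge N$ form a fixed terminal set. If this set is bounded and $\sup_i\hat\beta_i<\mathbf 1$, finitely many of them suffice by the standard argument of [14], and (13) is a quadratic program. Our proofs do not use this reduction.

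**Theorem 3.** *Suppose that all $\hat\beta_i$ are finite. Then the scheme (13) has the closed-loop properties with lag $M$ and cost level $\ell_L$. Moreover, given initial feasibility, every closed-loop trajectory satisfies*
$$y(k)\le\mathbf 1+\max\Big\{\sum_{l<\mu}\zeta_l(w(k-1-l))-\hat\beta_\mu,\ 0\Big\},\qquad\mu=\min\{k,M\}.\tag{14}$$

The choice $L=0$ covers the setting of Theorem 1.

**Proposition 2.** *Let $\mathcal W$ be compact and $L=0$, so that $\hat\beta_i=\tilde\beta_i$ and $\ell_L=\ell_0$. After any given history, every plan that is feasible for MS-SMPC is feasible for (13). On rows with $p_j=1$, the tightening (12) equals the robust tightening $\sum_{l<i}a_l$ of [15] for every $M$.*

### C. Design for unbounded disturbances

We call $L$ *cancelling* if $\Psi_M=0$ and $L_l=0$ for $l\ge M$. Then $a_l=0$ for $l\ge M$, so the robust part of (11) vanishes. Under Assumption 1 and for $N\ge M\ge n$, a cancelling choice is
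$$\begin{bmatrix}L_{M-1}\\ \vdots\\ L_{M-n}\end{bmatrix}=-[B,\Phi B,\dots,\Phi^{n-1}B]^\dagger\,\Phi^MD,\qquad L_l=0\text{ otherwise}.\tag{15}$$

We call $x(0)$ *admissible* if some finitely supported sequence $c$ gives, in (5),
$$\tilde Fs(i)+Gc(i)\le\mathbf 1-\gamma_i,\qquad i\ge0.\tag{16}$$
Every feasible initial state of IF-SMPC is admissible.

**Theorem 4.** *Let Assumptions 1 and 2 hold.*

*(a) Let $x(0)$ be admissible. For all large $M$ and all $N\ge M$, the scheme with the design (15) is feasible at $k=0$. It has the closed-loop properties with lag $M$ and cost level $\ell_0+O(\rho^{2M})$.*

*(b) Let $x(0)=0$, and suppose that $K$ is not optimal, in the sense that $\ell_{L'}<\ell_0$ for some finitely supported $L'$. For all large $M$ and all $N\ge M$, some cancelling $L$ gives feasibility at $k=0$ and the closed-loop properties with lag $M$ and cost level $\ell_0$.*

### D. Optimal performance

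In case (b), all conclusions of Theorem 1 hold without bounded support. For the LQR, Theorem 2 forces a loss, but the loss is far smaller than the cost level $\ell_L$ suggests. Put $\tilde R=R+B^\top PB$ and
$$\lambda(w)=\sum_l\|L_lw\|_{\tilde R}^2,\qquad\varepsilon^2=\mathbb E\lambda(w),\qquad b=\sup_{i,j}\|\tilde F_j\Phi^i\|,\qquad g=\sum_{l\ge0}\|\Phi^lB\tilde R^{-1/2}\|.$$
Choose $\theta>0$ with $\theta\ge3bg\varepsilon$, and put $\hat m=(1-\theta)\mathbf 1-\hat\beta_M$. For $k\ge M$, let $\mathcal B_k$ be the event that at least one of the inequalities
$$\tilde F\Phi^Me(t)\le\hat m\quad(k-M\le t<k),\qquad\tilde F\Phi^ie(k)\le\hat m\quad(i\ge M)$$
fails. This event depends on the disturbances only, and not on the applied inputs.

**Proposition 3.** *Let Assumption 3 hold, let $L$ be cancelling, let all $\hat\beta_i$ be finite, and let (13) be feasible at $k=0$. Then*
$$\ell_{\rm avg}-\ell_0\le2\sup_{k\ge M}\Big(\varepsilon^2\Pr[\mathcal B_k]+\mathbb E\big[\lambda(w(k))1_{\mathcal B_{k+1}}\big]\Big).\tag{17}$$

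This bound is not asymptotic, and it allows hard constraints. Combined with Theorem 2, it gives our main performance result. Let $\Delta_M$ be the excess cost $\ell_{\rm avg}-\ell_0$ of the scheme (13), (15) with any $N\ge M$. Let $\Delta_M^\star$ be the infimum of $\ell_{\rm avg}-\ell_0$ over all causal policies that satisfy (4).

**Theorem 5** (Price of conditioning). *Let Assumptions 1–3 hold and let $x(0)$ be admissible.*

*(a) Let $w$ be Gaussian, and suppose that $I_M=\min_jm_j^2/(2\sigma_{M,j}^2)$ is finite for all $M$. Then $I_M\ge\kappa\rho^{-2M}$ and*
$$\lim_{M\to\infty}\frac{\log\Delta_M}{I_M}=\lim_{M\to\infty}\frac{\log\Delta_M^\star}{I_M}=-1.$$

*(b) Let $(\Phi,\tilde F)$ be observable. Suppose that, for some $\alpha>2$, all unit vectors $\eta$ and all $v\ge1$,*
$$\Pr[\eta^\top w>v]\ge\kappa v^{-\alpha},\qquad\Pr[\|w\|>v]\le Cv^{-\alpha}.$$
*Then both $\Delta_M$ and $\Delta_M^\star$ are $\Theta(\|\Phi^MD\|^\alpha)$.*

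### E. Discussion

In case (a), the excess cost is $e^{-(1+o(1))I_M}$, whereas affine policies satisfying (3) lose at least $\kappa/I_M$ by Theorem 2(b). In case (b), they lose at least $\kappa\|\Phi^MD\|^2$. The offline design is linear, so the optimal rate comes from the online optimization.

For compact $\mathcal W$ and $L=0$, the scheme keeps the unifying role of MS-SMPC. With $M=1$, the tightening for $i\ge1$ is that of robust-stochastic MPC. With $M=\infty$, the first argument of (12) gives the stage constraints of IF-SMPC. By Proposition 2, hard constraints are treated as in robust MPC. This removes the shortcoming of IF-SMPC at $p_j=1$ that was identified in [1].

## VI. Comparison on an example

### A. Setup

Consider $x(k+1)=x(k)+u(k)+w(k)$ with $x(0)=0$, cost $\ell=x^2+2u^2$, constraint $\Pr[x(k)\le4]\ge0.9$, and $M=N=4$. The LQR has $P=2$, $K=-1/2$, $\Phi=1/2$ and $\tilde R=4$. The design (15) gives $L_3=-1/16$, so $\lambda(w)=w^2/64$, $b=1/4$ and $g=1$. The noise below has variance at most one, so we may take $\theta=3/32$. All numbers are analytical.

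### B. Case 1 - Gaussian disturbances

Let $w$ be standard normal. The Chernoff bound gives $4\hat\beta_i\le\sqrt{(8/3)\ln10}<2.48$. Hence the zero plan is feasible at $k=0$, and $4\hat m\ge1.145$. The variance of $\Phi^ie(t)$ is at most $(4/3)4^{-i}$, so
$$\Pr[\tilde F\Phi^ie(t)>\hat m]\le\exp(-0.49\cdot4^i),\qquad\Pr[\mathcal B_k]\le6e^{-125}.$$
With $\mathbb Ew^4\le3$ and the Cauchy–Schwarz inequality, (17) gives $\ell_{\rm avg}-\ell_0<10^{-27}$.

The constants (7) are finite only for $K=-1$, whose cost is $3$. A time-invariant linear policy satisfying (3) needs $\Psi_4=0$, that is, $\sum_{l<4}2^{l-3}L_l=-1/16$. The least excess cost $4\sum_lL_l^2$ under this condition is $1/85$.

| Controller | Average cost |
|---|---|
| LQR, which violates (3) | $2$ |
| MS-SMPC with the deadbeat gain | guaranteed level $3$ |
| Best time-invariant linear policy satisfying (3) | $2+1/85$ |
| Sliding-window SMPC | at most $2+10^{-27}$ |

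### C. Case 2 - bounded disturbances and hard input constraints

Now let $w$ be standard normal conditioned on $|w|\le\bar w$, where $\bar w\ge1$, and add the hard constraint $|u|\le2\bar w$. This problem lies within the setting of [1].

MS-SMPC has a nonempty terminal set only if $\bar w|\Phi|^4/(1-|\Phi|)\le4$. This excludes the LQR for $\bar w>32$, and the cost level of Theorem 1 tends to $3$ as $\bar w\to\infty$.

For our scheme, the Gaussian moment and tail bounds of Case 1 remain valid. The input rows have $\hat\beta_i\le1/2$ and $|\tilde F_j\Phi^ie(t)|\le1/32$ for $i\ge4$, so they do not contribute to $\mathcal B_k$. Thus $\ell_{\rm avg}\le2+10^{-27}$ for every $\bar w\ge1$. Both comparisons with MS-SMPC concern its guaranteed cost level, and its realized cost may be lower.

## VII. Conclusion

The guarantees of multi-step SMPC extend to unbounded, null-controllable disturbances for large lags, provided that the tube feedback meets purely probabilistic constraints with a margin. If this feedback is the LQR, sliding-window SMPC approaches the LQR cost at the best possible rate in the Gaussian and power-law settings of Theorem 5. We have not determined the optimal rate when the LQR violates the chance constraints.

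## Appendix

### A. Proof - Theorem 3

**Part I. Recursive feasibility:** We first show that
$$\tau_{i|k+1}+H_iw(k)\le\tau_{i+1|k},\qquad i,k\ge0.\tag{18}$$
It suffices to check this for each argument of the minimum in (12). For the second argument, it follows from $H_iw(k)\le a_i$. For the first argument and $i\ge M$, it reads $\hat\beta_i+H_iw(k)\le\hat\beta_{i+1}$, which holds by (11). For $i<M$, we have
$$\mu(i,k+1)=\mu(i+1,k)=\min\{k+i+1,M\}\ge i+1.$$
Hence the first argument of $\tau_{i|k+1}$ equals that of $\tau_{i+1|k}$ minus $\zeta_i(w(k))$. Since $\zeta_i(w)\ge H_iw$, (18) follows.

Given a minimizer at time $k$, take the candidate
$$c_{i|k+1}=c^\star_{i+1|k}+L_iw(k).\tag{19}$$
It vanishes for $i\ge N$. Induction on $i$ with (10) gives $\bar x_{i|k+1}=\bar x^\star_{i+1|k}+\Psi_iw(k)$. Therefore
$$\tilde F\bar x_{i|k+1}+Gc_{i|k+1}\le\mathbf 1-\tau_{i+1|k}+H_iw(k)\le\mathbf 1-\tau_{i|k+1}.$$

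**Part II. Conditional chance constraints:** The constraint with $i=0$ in (13) is exactly (14). The sum in (14) involves only $w(k-\mu),\dots,w(k-1)$, so it is independent of $\mathcal F_{k-M}$. By (11), its row $j$ is at most $\hat\beta_{\mu,j}$ with probability at least $p_j$. This proves (3).

**Part III. Performance bound:** Let $\mathcal J_k$ be the optimal value at time $k$. Insert (19) in (6). The terms linear in $w(k)$ have zero conditional mean, so
$$\mathbb E[\mathcal J_{k+1}\mid\mathcal F_k]\le\mathcal J_k-\ell(x(k),u(k))+\ell_L.$$
Since $\ell$ is bounded below, $q_{\rm x}\in\operatorname{im}Q$ and $q_{\rm u}\in\operatorname{im}R$. If $Px=0$, then $Q\Phi^ix=0$ and $RK\Phi^ix=0$ for all $i$. The linear part of the terminal cost thus vanishes on $\ker P$, and $\mathcal J$ is bounded below. By induction, all expectations above are finite. Summing over $k<T$, dividing by $T$ and letting $T\to\infty$ gives $\ell_{\rm avg}\le\ell_L$. ∎

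### B. Proof - Proposition 2

We have
$$\tilde F\bar x_{i|k}=\tilde Fs^h_{i|k}+\sum_{l=i}^{i+h-1}H_l^0w(k+i-1-l).$$
So (8) is the constraint in (13) with $\tau_{i|k}$ replaced by $\tilde\beta_{i+h}$ minus this sum. The properties of $h$ give $\mu\le i+h$, with equality if $\mu<M$. By (7), the replacement exceeds the first argument of (12) by
$$\sum_{l=\mu}^{i+h-1}\big(a_l-H_l^0w(k+i-1-l)\big)\ge0.$$
This proves the inclusion.

If $p_j=1$, then $\hat\beta_{\mu,j}=\sum_{l<\mu}a_{l,j}$ by independence. In this row, the first argument of (12) is therefore at least the second. ∎

### C. Proof - Theorem 4

**Part I. Tightening:** For a cancelling $L$, put $\chi=\sum_{l<M}\mathbb E\|\zeta_l(w)-H_l^0w\|_\infty$. Let $i\le M$. By Markov's inequality, row $j$ of $\sum_{l<i}\zeta_l(w_l)$ exceeds that of $\sum_{l<i}H_l^0w_l$ by more than $\delta_0/2$ with probability at most $2\chi/\delta_0$. The latter sum has the law of $\tilde Fe(i)$. Assumption 2 and $\hat\beta_i=\hat\beta_M$ for $i\ge M$ now give
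$$\chi\le\delta_0^2/2\quad\Longrightarrow\quad\hat\beta_i\le(1-\delta_0/2)\mathbf 1\ \text{ for all }i.\tag{20}$$

**Part II. Claim (a):** The subspace $\mathcal R$ is invariant under $A$ and $\Phi$, and it equals $\operatorname{im}[B,\dots,\Phi^{n-1}B]$. Moreover, $\operatorname{im}(\Phi^M-A^M)\subseteq\mathcal R$. Assumption 1 thus gives $\operatorname{im}(\Phi^MD)\subseteq\mathcal R$ for $M\ge n$. Since
$$\Psi_M=\Phi^MD+\sum_{l<M}\Phi^{M-1-l}BL_l,$$
the design (15) is cancelling. It also satisfies
$$\sum_{l\ge0}\big(\|L_l\|+\|\Psi_l-\Phi^lD\|\big)\le C\|\Phi^MD\|,\tag{21}$$
where the terms with $l<M-n$ vanish. Consequently, $\chi=O(\rho^M)$ and $\ell_L=\ell_0+O(\rho^{2M})$.

At $k=0$, we have $\tau_{i|0}\le\hat\beta_i$. Take the sequence $c$ from (16), which is a plan once $M$ is large. It satisfies the constraints with $i\le M-n$, because $\hat\beta_i=\gamma_i$ there. For $i>M-n$ and large $M$, we have $c(i)=0$ and $\tilde Fs(i)\le(\delta_0/2)\mathbf 1$. These constraints hold by (20), and Theorem 3 applies.

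**Part III. Claim (b):** The map $L\mapsto\ell_L$ is convex, so $\ell_{tL'}<\ell_0$ for $t\in(0,1]$. Let $\Psi^t_M$ be the response (10) of $tL'$. It has norm $O(\rho^M)$, and its image lies in $\mathcal R$.

Add to $tL'$ the correction (15) with $\Phi^MD$ replaced by $\Psi^t_M$. For large $M$, the resulting $L$ is cancelling, with $\chi\le Ct+o(1)$ and $\ell_L=\ell_{tL'}+o(1)$. Here $C$ does not depend on $t$. Fix $t$ with $Ct<\delta_0^2/2$. For large $M$, we get $\ell_L<\ell_0$, and the zero plan is feasible at $x(0)=0$ by (20). Theorem 3 applies again. ∎

### D. Proof - Proposition 1

For any vector $\eta$,
$$\eta^\top x(M+1)=\eta^\top A^Mx(1)+\sum_{l<M}\eta^\top A^lBu(M-l)+\xi,$$
where $\xi=\sum_{l<M}\eta^\top A^lDw(M-l)$ is independent of $x(1)$. Suppose that $\eta^\top A^MD\ne0$ and that the input sum is bounded. Since $u(0)$ is independent of $w(0)$, the first term is unbounded above. Hence, for any $v\in\mathbb R$ and $\delta>0$,
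$$\Pr[\eta^\top x(M+1)\le v\mid x(1)]<\delta\quad\text{with positive probability}.\tag{22}$$
Taking $\eta=F_j^\top$ contradicts (4), which proves (b).

If the inclusion in (a) fails, there is $\eta$ with $\eta^\top A^lB=0$ for $l<M$ and $\eta^\top A^MD\ne0$. By (4) and a union bound, $x(M+1)$ lies in a fixed bounded set with conditional probability bounded away from zero. This contradicts (22), so the inclusion holds.

Finally, the map induced by $A$ on $\mathbb R^n/\mathcal R$ annihilates the image of $D$ after $M$ steps. It therefore does so after $n$ steps, which is Assumption 1. ∎

### E. Proof - Theorem 2

**Part I. Cost identities:** Under Assumption 3, the Riccati equation gives
$$\ell(x,u)+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-Kx\|_{\tilde R}^2.\tag{23}$$
Consider a causal policy with $\ell_{\rm avg}<\infty$, since otherwise there is nothing to prove. Its states and inputs have finite second moments. With $E_T=\sum_{k<T}\mathbb E\|c(k)\|_{\tilde R}^2$, (23) yields
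$$\sum_{k<T}\mathbb E\,\ell(x(k),u(k))=T\ell_0+E_T+\|x(0)\|_P^2-\mathbb E\|x(T)\|_P^2.$$

By detectability, $A-\Lambda Q$ is Schur stable for some $\Lambda$. Write (1) as
$$x(k+1)=(A-\Lambda Q)x(k)+\Lambda Qx(k)+Bu(k)+Dw(k).$$
Young's convolution inequality then gives $\sum_{k\le T}\mathbb E\|x(k)\|^2=O(T)$ as $T\to\infty$. Thus $\mathbb E\|x(T)\|^2$ is bounded along a subsequence, and
$$\liminf_{T\to\infty}E_T/T\le\ell_{\rm avg}-\ell_0\le\limsup_{T\to\infty}E_T/T.\tag{24}$$
Young's inequality applied to (5) also gives
$$\sum_{k\le T}\mathbb E\|s(k)\|^2\le C\|x(0)\|^2+2g^2E_T.\tag{25}$$

**Part II. Causal policies:** We drop the row index $j$ and put $\delta'=\delta/3$. For $k\ge M$,
$$y(k)=\tilde F\Phi^Mx(k-M)+S(k)+d(k),$$
where
$$S(k)=\sum_{l<M}H_l^0w(k-1-l),\qquad d(k)=Gc(k)+\sum_{l<M}\tilde F\Phi^lBc(k-1-l).$$
By Young's inequality, $\sum_{k=M}^{T-1}\mathbb E\,d(k)^2\le CE_T$.

The variable $S(k)$ is independent of $x(k-M)$. It has the law of $Y_0-Y_M$, which converges to $Y_0$ in $L^2$. By the definition of the quantile, $\Pr[Y_0\le\gamma_\infty-\delta']<p$. The portmanteau theorem therefore gives $\kappa_0>0$ with
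$$\Pr[S(k)\le\gamma_\infty-\delta']\le p-\kappa_0\quad\text{for all large }M.$$

Let $\mathcal A_k=\{\tilde F\Phi^Mx(k-M)>m+2\delta'\}$. On $\mathcal A_k$, the inequalities $y(k)\le1$ and $|d(k)|\le\delta'$ force $S(k)\le\gamma_\infty-\delta'$. By (4),
$$p\Pr[\mathcal A_k]\le\Pr[\mathcal A_k,\ y(k)\le1]\le(p-\kappa_0)\Pr[\mathcal A_k]+\Pr[|d(k)|>\delta'].$$
Using $x=s+e$ and Markov's inequality, we obtain
$$\begin{aligned}\Pr[\tilde F\Phi^Me(k-M)>m+\delta]&\le\Pr[\mathcal A_k]+\Pr[b\|s(k-M)\|>\delta']\\&\le\frac{\mathbb E\,d(k)^2}{\kappa_0\delta'^2}+\frac{b^2\,\mathbb E\|s(k-M)\|^2}{\delta'^2}.\end{aligned}$$
As $k\to\infty$, $\tilde F\Phi^Me(k-M)$ converges in law to $Y_M$. The lower limit of the left-hand side is thus at least $\Pr[Y_M>m+\delta]$. Averaging over $k$ and using (25) gives $\Pr[Y_M>m+\delta]\le C\liminf_TE_T/T$. Now (24) proves (a).

**Part III. Affine policies:** Here $y_j(k)$ is affine in the disturbances. Suppose that one of $w(0),\dots,w(k-M-1)$ has a nonzero coefficient. Then $y_j(k)$ is the sum of an $\mathcal F_{k-M}$-measurable variable that is unbounded above and a variable independent of $\mathcal F_{k-M}$. This contradicts (3).

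It follows that $\tilde F_js(k)+G_jc(k)=y_j(k)-\tilde F_je(k)$ is the sum of $-\tilde F_j\Phi^Me(k-M)$ and a variable independent of it. Its second moment is at least $\operatorname{Var}(\tilde F_j\Phi^Me(k-M))$, which tends to $\sigma_{M,j}^2$ as $k\to\infty$. Averaging over $k$ and using (24) and (25) proves (b). ∎

### F. Proof - Proposition 3

By (23), the optimal value of (13) is $\|x(k)\|_P^2+V_k$ with $V_k=\sum_i\|c^\star_{i|k}\|_{\tilde R}^2$. In particular, $V_k=0$ whenever the zero plan is feasible.

**Part I. Feasibility of the zero plan:** Let $k\ge M$ and $\mathcal Z_k=\{b\|s(k)\|>\theta\}$. Suppose that neither $\mathcal Z_k$ nor $\mathcal B_k$ occurs. For $i<M$,
$$\tilde F\Phi^ie(k)=\tilde F\Phi^Me(k+i-M)+\sum_{l=i}^{M-1}H_l^0w(k+i-1-l).$$
Since $\zeta_l(w)\ge H_l^0w$, (12) gives
$$\tilde F\Phi^ix(k)+\tau_{i|k}\le\tilde F\Phi^is(k)+\tilde F\Phi^Me(k+i-M)+\hat\beta_M\le\theta\mathbf 1+\hat m+\hat\beta_M=\mathbf 1.$$
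For $i\ge M$, the same conclusion follows from $\tau_{i|k}\le\hat\beta_M$ and $\tilde F\Phi^ie(k)\le\hat m$. Thus
$$\{V_k>0\}\subseteq\mathcal Z_k\cup\mathcal B_k.\tag{26}$$

**Part II. Refined cost decrease:** The candidate (19) gives $V_{k+1}\le\sum_i\|c^\star_{i+1|k}+L_iw(k)\|_{\tilde R}^2$. Hence
$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k-\|c(k)\|_{\tilde R}^2+\varepsilon^2,$$
and all $\mathbb EV_k$ are finite. We use this inequality only on $\{V_k>0\}$. On $\{V_k=0\}$, we have $c(k)=0$, and (19) and (26) give
$$V_{k+1}\le\lambda(w(k))\big(1_{\mathcal Z_{k+1}}+1_{\mathcal B_{k+1}}\big).$$
By (5), $s(k+1)$ is $\mathcal F_k$-measurable, so $\mathcal Z_{k+1}$ is independent of $w(k)$. Let $\pi$ be the supremum in (17). Adding the two cases and using (26) at time $k$ yields
$$\mathbb EV_{k+1}-\mathbb EV_k+\mathbb E\|c(k)\|_{\tilde R}^2\le\varepsilon^2\big(\Pr[\mathcal Z_k]+\Pr[\mathcal Z_{k+1}]\big)+\pi.\tag{27}$$

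**Part III. Absorbing the closed-loop terms:** Markov's inequality, (25) and $\theta\ge3bg\varepsilon$ give
$$2\varepsilon^2\sum_{k\le T}\Pr[\mathcal Z_k]\le\frac{2\varepsilon^2b^2}{\theta^2}\big(C\|x(0)\|^2+2g^2E_T\big)\le C'+\tfrac49E_T.$$
Summing (27) over $M\le k<T$ thus gives $E_T\le C''+\frac49E_T+T\pi$, where $C'$ and $C''$ do not depend on $T$. Hence $\limsup_TE_T/T\le2\pi$. Theorem 3 ensures $\ell_{\rm avg}<\infty$, so (24) applies and proves (17). ∎

### G. Proof - Theorem 5

Put $\varphi=\|\Phi^MD\|$. By Theorem 4(a), the scheme satisfies (3) for large $M$, so $\Delta_M^\star\le\Delta_M$. It suffices to bound $\Delta_M$ from above and $\Delta_M^\star$ from below.

By (21), $\lambda(w)\le C\varphi^2\|w\|^2$ and $\varepsilon\le C\varphi$. We apply Proposition 3 with $\theta=3bg\varepsilon+\rho^M$, which tends to zero. Assumption 2 and the portmanteau theorem give $m_j\ge\delta_0$.

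**Part I. Gaussian noise:** The sequence $I_i$ is nondecreasing. It satisfies $I_i\ge\kappa\rho^{-2i}$, because $\sigma_{i,j}\le C\rho^i$.

Fix $\delta\in(0,1)$. Each $Y_{0,j}$ is Gaussian or zero, so $\Pr[Y_{0,j}<v]>p_j$ for all $v>\gamma_{\infty,j}$. By (21), $\sum_{l<M}\zeta_l(w_l)$ converges to $Y_0$ in $L^1$. Hence $\limsup_M\hat\beta_M\le\gamma_\infty$, and $\hat m\ge(1-\delta)m$ for large $M$.

The variable $\tilde F_j\Phi^ie(t)$ is centered Gaussian with variance at most $\sigma_{i,j}^2$. For large $M$, a union bound gives
$$\Pr[\mathcal B_k]\le r\Big(Me^{-(1-\delta)^2I_M}+\sum_{i\ge M}e^{-(1-\delta)^2I_i}\Big)\le e^{-(1-\delta)^3I_M}.$$
The last step uses $(1-\delta)^2I_i\ge(1-\delta)^3I_M+\delta(1-\delta)^2\kappa\rho^{-2i}$ for $i\ge M$. By Hölder's inequality,
$$\mathbb E[\lambda(w(k))1_{\mathcal B_{k+1}}]\le\big(\mathbb E\lambda(w)^{1/\delta}\big)^\delta\Pr[\mathcal B_{k+1}]^{1-\delta}.$$
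The first factor and $\varepsilon^2$ tend to zero. So (17) gives $\Delta_M\le e^{-(1-\delta)^4I_M}$ for large $M$.

For the lower bound, apply Theorem 2(a) to each row with $\delta m_j$ in place of $\delta$. There are finitely many rows, so the constants can be chosen uniformly. For a row attaining $I_M$ and a standard normal $Z$, we get
$$\Delta_M^\star\ge\kappa\Pr\big[Z>(1+\delta)\sqrt{2I_M}\big]=e^{-(1+\delta)^2(1+o(1))I_M}.$$
Letting $\delta\to0$ proves (a).

**Part II. Power-law tails:** If $\varphi=0$, then $L=0$, and both excess costs vanish by Theorem 3 and (24). Let $\varphi>0$, and put
$$U(t)=\sum_{l<t}\rho^l\|w(t-1-l)\|.$$
If $U(t)>v$, then $\|w(t-1-l)\|>v(1-\sqrt\rho)\rho^{-l/2}$ for some $l$. A union bound and integration of the tail give, uniformly in $t$ and $v>0$,
$$\Pr[U(t)>v]\le Cv^{-\alpha},\qquad\mathbb E\big[U(t)^21_{\{U(t)>v\}}\big]\le Cv^{2-\alpha}.$$

For $i\ge M$, we have $|\tilde F_j\Phi^ie(t)|\le b\|\Phi^Me(t)\|\le C\varphi U(t)$. By (20), $\hat m\ge(\delta_0/4)\mathbf 1$ for large $M$. Therefore
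$$\mathcal B_k\subseteq\bigcup_{t=k-M}^k\{U(t)>\kappa/\varphi\}.$$
In the corresponding union for $\mathcal B_{k+1}$, the events with $t\le k$ are independent of $w(k)$. For $t=k+1$, we use $\lambda(w(k))\le C\varphi^2U(k+1)^2$. Then (17) gives
$$\Delta_M\le C\big(M\varphi^{2+\alpha}+\varphi^2\varphi^{\alpha-2}\big)\le C\varphi^\alpha,$$
since $M\varphi^2\to0$.

For the lower bound, observability gives a row $j$ and an index $l$ with $M\le l<M+n$ and $\|H^0_{l,j}\|\ge\kappa\varphi$. The variable $Y_{M,j}-H^0_{l,j}w_l$ is centered and independent of $w_l$, and its variance tends to zero. For large $M$, it is at least $-1$ with probability at least $1/2$. Theorem 2(a) with $\delta=1$ now yields
$$\Delta_M^\star\ge\kappa\Pr[H^0_{l,j}w_l>m_j+2]\ge\kappa\varphi^\alpha.$$
This proves (b). ∎
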